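# SUPERIORIZATION WITH COUNTABLE FAMILIES OF MAPS: NEARLY OPTIMAL LIMITS FROM FINITELY MANY PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a superiorized subgradient algorithm for minimizing a convex function over the common fixed points of countably many quasi-nonexpansive maps in a Hilbert space. For a coercive objective, and under compactness and uniform descent assumptions on the maps, Zaslavski proved that summable step sizes give convergence to a feasible point. This point may be far from optimal. Under the same assumptions we give an explicit rule which changes only $O(\epsilon^{-3})$ of the step sizes and makes the limit $\epsilon$-optimal. The remaining step sizes may all be zero. Without coercivity, $O(\epsilon^{-4})$ changes suffice for a Lipschitz objective with a constrained minimizer in a known ball. As dimension-free bounds on the number of nonzero steps in this algorithm, both orders are optimal among deterministic rules which do not inspect a map before it enters the algorithm.

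**Key words:** *common fixed point problem, complexity, Hilbert space, subgradient, superiorization*

**Mathematics Subject Classification:** *90C25, 90C60, 47H09*

## 1 Introduction

Many fixed point iterations remain convergent when summable errors are added to them. Ostrowski [18] showed this for strict contractions, and Butnariu, Reich and Zaslavski [5] for nonexpansive maps whose exact orbits converge. Superiorization [6] introduces such errors deliberately, along directions which reduce an objective function $f$. The limit is still feasible, and one hopes that the value of $f$ there is small.

Little is known about this value. For finitely many convex sets, Censor and Zaslavski [9] proved an alternative: either the limit is a constrained minimizer, or the iterates are eventually strictly Fejér monotone with respect to constrained minimizers. Zaslavski [21, Theorem 4.1] extended it to the common fixed point set $F$ of countably many quasi-nonexpansive maps $T_i$. His iteration is
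$$x_{t+1}=T_{j(t)}(x_t-\alpha_tu_t),\qquad u_t\in\partial f(x_t).\tag{1.1}$$
Here the step sizes $\alpha_t$ are summable, and $j(t)$ selects a map with the largest displacement from a growing index set $\Omega_t$. Barshad and Censor [1] studied superiorized string-averaging with infinitely many operators. Alternatives of this kind do not bound the gap between the limiting value and the optimal value. Even the question whether superiorization does at least as well as the unperturbed algorithm has only partial answers [2, 7], and it can do worse [3].

In this work we keep the iteration (1.1) and determine how much perturbation is needed to make its limit $\epsilon$-optimal.

Our first main result, Theorem 4.1, concerns a rule which corrects a given summable sequence of step sizes during the run. The rule stores three numbers and uses one value of $f$ per iteration. Under the assumptions of [21, Theorem 4.1] it makes $O(\epsilon^{-3})$ corrections. All conclusions of that theorem remain true, and in addition the limit $x_*\in F$ satisfies
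$$f(x_*)\le \inf\{f(z):z\in F\}+\epsilon .$$
No error bound or constraint qualification is used, and the number of corrections is bounded independently of the dimension and of the sets $\Omega_t$. The given steps may be zero, in which case the algorithm eventually coincides with the unperturbed one. Coercivity can be dropped if $f$ is Lipschitz and a ball containing a constrained minimizer is known; the bound then becomes $O(\epsilon^{-4})$. If compactness is replaced by demiclosedness, the results hold with weak convergence.

Our second main result, Theorem 7.1, shows that the exponents $3$ and $4$ are exact. It applies to all deterministic step size rules for (1.1) which at time $t$ know only the maps indexed by the finite set $\Omega_t$. The examples have dimension growing with $1/\epsilon$. The optimal orders of $\sum_t\alpha_t$ are $\epsilon^{-2}$ and $\epsilon^{-3}$, respectively. These bounds count perturbations, not iterations, since an important constraint may enter arbitrarily late. We also show that summable steps fixed in advance give no such guarantee, and that $\epsilon=0$ cannot be achieved.

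Several earlier methods are related to ours. Subgradient methods over fixed point sets [8, 13] approach optimality by using nonsummable steps. The level set scheme of [11] solves a sequence of feasibility problems until one of them is inconsistent. The idea of raising a level when the Fejér inequality shows it to be too low comes from subgradient level methods [10, 12, 14, 15, 16], and we borrow it. Those methods project onto the whole feasible set, whereas here no iterate need be feasible. Our lower bounds use the classical functions which reveal one coordinate per subgradient [17], together with nested constraints presented one at a time. Nested constraints are also used in [19], to obtain lower bounds on movement in online optimization.

## 2 Preliminaries

Let $X$ be a real Hilbert space. We write $B(x,r)$ for a closed ball, $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\mathrm{Fix}(T)$ for the fixed point set of a map $T$. For a convex continuous function $f:X\to\mathbb R$ put $\inf(f;C)=\inf\{f(z):z\in C\}$. If $u\in\partial f(x)$, $\alpha\ge0$ and $z\in X$, the subgradient inequality gives
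$$\|x-\alpha u-z\|^2\le\|x-z\|^2-2\alpha(f(x)-f(z))+\alpha^2\|u\|^2.\tag{2.1}$$

Let $T_i:X\to X$, $i=1,2,\dots$, be continuous maps with
$$\|T_i(x)-z\|\le\|x-z\|,\qquad x\in X,\ z\in\mathrm{Fix}(T_i).\tag{2.2}$$
As in [21], we always impose the following uniform descent condition, called (A2) there. Metric projections satisfy it.

(A) For all $r,\gamma>0$ there is $\delta>0$ such that $\|T_i(x)-z\|\le\|x-z\|-\delta$ whenever $i\ge1$, $x\in B(0,r)$, $\|x-T_i(x)\|\ge\gamma$ and $z\in\mathrm{Fix}(T_i)\cap B(0,r)$.

For the lower bounds we need four elementary facts in Euclidean space.

(P1) If $f$ is, near $x$, a maximum of finitely many affine functions, then $\partial f(x)$ is the convex hull of the gradients of those active at $x$.

(P2) If $C=\{x:\langle c_j,x\rangle\ge d_j,\ j=1,\dots,m\}$ is nonempty, then $P_C(x)-x$ is a nonnegative combination of the vectors $c_j$ whose constraints are active at $P_C(x)$.

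(P3) If $C$ is invariant under changing the sign of the $i$th coordinate, then $|(P_C(x))_i|\le|x_i|$. Indeed, $P_C$ is nonexpansive and commutes with this reflection.

(P4) If $C\subset C'$, then $\|x-P_{C'}(x)\|\le\|x-P_C(x)\|$. If equality holds, or if $P_{C'}(x)\in C$, the two projections coincide.

## 3 The Common Fixed Point Problem

Assume that $F=\bigcap_{i\ge1}\mathrm{Fix}(T_i)$ is nonempty. Let $\Omega_0\subset\Omega_1\subset\cdots$ be nonempty sets with union $\{1,2,\dots\}$. Given $y_t\in X$, the feasibility step chooses $j(t)\in\Omega_t$ and $x_{t+1}$ such that
$$\|y_t-T_{j(t)}(y_t)\|=\max_{i\in\Omega_t}\|y_t-T_i(y_t)\|,\qquad x_{t+1}=T_{j(t)}(y_t).\tag{3.1}$$
If $\Omega_t$ is infinite, we assume that the maximum is attained. For convergence we use one of two conditions.

(C) For some $i$, the set $\mathrm{cl}(T_i(X))\cap B(0,r)$ is compact for every $r>0$.

(D) For every $i$, if $z_n\to z$ weakly and $\|z_n-T_i(z_n)\|\to0$, then $z\in\mathrm{Fix}(T_i)$.

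Condition (C) is assumed in [21]. Condition (D) holds for nonexpansive maps. Under (C), the next lemma is essentially due to Zaslavski [20]; we include the standard argument.

**Lemma 3.1.** *Let (3.1) hold for all $t\ge0$, and let $\sum_t\|y_t-x_t\|<\infty$. Then $\{x_t\}$ converges to a point of $F$, in norm under (C) and weakly under (D).*

*Proof.* For $z\in F$,
$$\|x_{t+1}-z\|\le\|y_t-z\|\le\|x_t-z\|+\|y_t-x_t\|.$$
Hence $\|x_t-z\|$ and $\|y_t-z\|$ converge to the same finite limit. By (A), $\|y_t-T_{j(t)}(y_t)\|\to0$. By (3.1), $\|y_t-T_i(y_t)\|\to0$ for every $i$.

Under (C) it follows that a subsequence of $\{y_t\}$ converges in norm to some $x_*$. Continuity of the maps gives $x_*\in F$. The limit of $\|x_t-x_*\|$ exists, so it is zero. Under (D), all weak cluster points of $\{x_t\}$ lie in $F$. Since $\|x_t-z\|$ converges for every $z\in F$, Opial's lemma [4] gives weak convergence. □

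## 4 The First Main Result

Let $f:X\to\mathbb R$ be convex and continuous. Fix $L,M>0$ and $\epsilon\in(0,LM]$. Assume that $Z=F\cap B(0,M)$ is nonempty, and put $\mu=\inf(f;Z)$. Let $\{\beta_t\}_{t\ge0}$ be a summable sequence of nonnegative numbers, and put
$$\Gamma=L\sum_{t\ge0}\beta_t .$$

The algorithm maintains a lower bound $\ell_t$ for $\mu$ and two auxiliary numbers $r_t$, $E_t$.

**Initialization:** choose $x_0\in B(0,M)$ and $\ell_0\le\mu$. One may always take $\ell_0=f(x_0)-2M\|u\|$ with $u\in\partial f(x_0)$. Set $r_0=\|x_0\|+2M$ and $E_0=0$.

**Iterative step:** choose $u_t\in\partial f(x_t)$ and put $L_t=\max\{L,\|u_t\|\}$. If $f(x_t)>\ell_t+\epsilon$, call $t$ a *correction* and set
$$\alpha_t=\frac{\epsilon}{2L_t^2},\qquad r_t'=r_t,\qquad E_t'=E_t+\frac{\epsilon\alpha_t}2.\tag{4.1}$$
Otherwise set
$$\alpha_t=\frac{L\beta_t}{L_t},\qquad r_t'=r_t+L\beta_t,\qquad E_t'=E_t.\tag{4.2}$$
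Put $y_t=x_t-\alpha_tu_t$ and compute $x_{t+1}$ by (3.1). If
$$\|x_{t+1}\|^2+E_t'\le(r_t')^2,\tag{4.3}$$
set $(\ell_{t+1},r_{t+1},E_{t+1})=(\ell_t,r_t',E_t')$. If (4.3) fails, set
$$(\ell_{t+1},r_{t+1},E_{t+1})=(\ell_t+\epsilon/2,\ \|x_{t+1}\|+2M,\ 0).\tag{4.4}$$

Denote the set of corrections by $J$, and put
$$K=1+2(\mu-\ell_0)/\epsilon,\qquad \Lambda=\sup_tL_t .$$
We consider two alternative hypotheses.

(H1) $L,M\ge1$, $\epsilon\le1$, $\beta_t\le L^{-2}$ for all $t$, the function $f$ is $L$-Lipschitz on $B(0,3M+2)$, the value $\inf(f;F)$ is finite, and
$$\{x\in X:f(x)\le\inf(f;F)+4\}\subset B(0,M).\tag{4.5}$$

(H2) $f$ is bounded on bounded sets.

**Theorem 4.1.** *Assume (H1) and put $Q=9M\sqrt K+\Gamma$, or assume (H2) and put $Q=6MK+\Gamma$. Then the following assertions hold.*

*(i) $\Lambda$ is finite, and*
$$\mathrm{Card}(J)\le\frac{4\Lambda^2Q^2}{\epsilon^2},\qquad\sum_{t\in J}\alpha_t\le\frac{2Q^2}{\epsilon}.$$
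*Under (H1), moreover, $\Lambda=L$, $\mu=\inf(f;F)$, and $\alpha_t=\beta_t$ for all $t\notin J$.*

*(ii) $\ell_t\le\mu$ for all $t$, and $f(x_t)\le\mu+\epsilon$ for all $t\notin J$.*

*(iii) Under (C) the sequence $\{x_t\}$ converges in norm, and under (D) it converges weakly, to a point $x_*\in F$ with*
$$f(x_*)\le\mu+\epsilon.$$

*(iv) Under (C) or (D), for each $\Delta>0$ there is $t_0$ such that*
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\Delta\alpha_t$$
*for all $t\ge t_0$ and all $z\in F$ with $f(z)\le f(x_*)-\Delta$.*

Suppose that the assumptions of [21, Theorem 4.1] hold with step sizes $\beta_t$, and let $\epsilon\le1$. Then (H1) and (C) hold. Taking $\ell_0=f(x_0)-2LM$ gives $\mu-\ell_0\le4LM$ and $K\le9LM/\epsilon$. Thus the limit is $\epsilon$-optimal, and the number of changed step sizes is at most
$$5832\,(LM/\epsilon)^3+8\,(L\Gamma/\epsilon)^2 .$$
If the limit is not optimal, assertion (iv) with $\Delta=f(x_*)-\inf(f;F)$ gives the second alternative of that theorem.

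If $f$ is $L$-Lipschitz on $X$ and attains its minimum over $F$ in $B(0,M)$, then (H2) holds with $\Lambda=L$ and $\mu=\inf(f;F)$. In this case there are $O(\epsilon^{-4})$ corrections.

## 5 An Auxiliary Lemma

The following lemma uses only one property of the feasibility step, namely
$$\|x_{t+1}-z\|\le\|y_t-z\|,\qquad z\in Z,\ t\ge0.\tag{5.1}$$
It requires neither (H1) nor (H2).

**Lemma 5.1.** *Put $S=\frac\epsilon2\sum_{t\in J}\alpha_t$.*

*(a) $\ell_t\le\mu$ for all $t$.*

*(b) $\sqrt S\le6MK+\Gamma$, and $\|x_t\|\le6MK+\Gamma$ for all $t$.*

*(c) If $\|x_t\|\le R$ for all $t$, then $\sqrt S\le(R+5M)\sqrt K+\Gamma$.*

*Proof.* We repeatedly use the inequality
$$\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b,\qquad a,b,c\ge0.\tag{5.2}$$
Divide the iterations into consecutive *stages*, ending a stage at each iteration at which (4.3) fails. The last stage may be infinite. Let stage $k$ begin at time $t_k$, where $t_1=0$, and put $\rho_k=\|x_{t_k}\|$. Let $\Gamma_k$ be the sum of $L\beta_t$ over stage $k$, and let $S_k$ be the sum of $\epsilon\alpha_t/2$ over its corrections.

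Suppose that some $z\in Z$ satisfies $f(z)\le\ell_{t_k}+\epsilon/2$. We show that stage $k$ is infinite. At a correction $t$ of this stage, $f(x_t)-f(z)>\epsilon/2$ and $\alpha_t\|u_t\|^2\le\epsilon/2$. By (2.1) and (5.1),
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\epsilon\alpha_t/2.$$
At every other iteration,
$$\|x_{t+1}-z\|\le\|x_t-z\|+L\beta_t.$$
At the beginning of the stage, $E_{t_k}=0$ and $\|x_{t_k}-z\|\le r_{t_k}-M$. Induction using (4.1), (4.2) and (5.2) now gives
$$\sqrt{\|x_{t+1}-z\|^2+E_t'}\le r_t'-M$$
for every $t$ in the stage. Since $\|z\|\le M$, inequality (5.2) yields (4.3). So the stage never ends.

Consequently, if stage $k$ ends, then $\ell_{t_{k+1}}=\ell_{t_k}+\epsilon/2\le\mu$. This proves (a). It also shows that there are at most $K$ stages.

Next we estimate the growth within a stage. By (4.3) and (4.4), $\|x_t\|^2+E_t\le r_t^2$ for all $t$. By (5.1), $\|x_{t+1}\|\le\|y_t\|+2M$. If $t\in J$, put $h=\epsilon/(2L_t)\le M/2$. Then $\|y_t-x_t\|\le h$ and $E_t'=E_t+h^2$, so
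$$\sqrt{\|x_{t+1}\|^2+E_t'}\le r_t+2M+2h\le r_t'+3M.$$
If $t\notin J$, the left side is at most $r_t+L\beta_t+2M=r_t'+2M$. In stage $k$ we have $r_t'\le\rho_k+2M+\Gamma_k$. Therefore, for every $t$ in stage $k$,
$$\|x_{t+1}\|^2+E_t'\le(\rho_k+5M+\Gamma_k)^2.\tag{5.3}$$

In particular, $S_k\le(\rho_k+5M+\Gamma_k)^2$. If all $\rho_k\le R$, Minkowski's inequality gives
$$\sqrt S\le(R+5M)\sqrt K+\Big(\sum_k\Gamma_k^2\Big)^{1/2},$$
which proves (c).

Finally, put
$$W_t=\|x_t\|^2+\frac\epsilon2\sum_{m\in J,\ m<t}\alpha_m .$$
For $t$ in stage $k$, inequalities (5.3) and (5.2) give
$$\sqrt{W_{t+1}}\le\Big((\rho_k+5M+\Gamma_k)^2+\sum_{j<k}S_j\Big)^{1/2}\le\sqrt{W_{t_k}}+5M+\Gamma_k.$$
Since $W_0\le M^2$, we obtain $\sqrt{W_t}\le M+5MK+\Gamma\le6MK+\Gamma$ for all $t$. This proves (b). □

## 6 Proof of Theorem 4.1

Assertion (ii) follows from Lemma 5.1(a) and the definition of a correction.

Assume (H2). By Lemma 5.1(b), $S\le Q^2$ and the iterates are bounded. The subgradient inequality gives $\|u_t\|\le\sup\{f(x):x\in B(x_t,1)\}-f(x_t)$. Hence $\Lambda$ is finite.

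Assume (H1). Then $\mu=\inf(f;F)$ by (4.5). We bound the iterates as in [21, Lemma 5.1]. Choose $z\in F$ with $f(z)\le\mu+1$; then $z\in Z$. We claim that
$$\|x_t-z\|\le2M+1,\qquad t\ge0.\tag{6.1}$$
This is true for $t=0$. If it holds for $t$, then $\|x_t\|\le3M+1$, so $\|u_t\|\le L$ and $\alpha_t\le L^{-2}$. If $f(x_t)\le\mu+4$, then $\|x_t\|\le M$, and
$$\|y_t-z\|\le2M+\alpha_tL\le2M+1.$$
Otherwise $f(x_t)-f(z)>3$, and (2.1) gives $\|y_t-z\|\le\|x_t-z\|$. In both cases (5.1) yields (6.1) for $t+1$.

Thus $\Lambda=L$, and $\alpha_t=\beta_t$ for $t\notin J$. Also $\|x_t\|\le4M$, so Lemma 5.1(c) gives $S\le Q^2$.

Under either hypothesis, every correction contributes at least $\epsilon^2/(4\Lambda^2)$ to $S$. Together with $S\le Q^2$ this proves (i).

Since $J$ is finite and $\|y_t-x_t\|\le L\beta_t$ outside $J$, Lemma 3.1 applies. A convex continuous function is weakly lower semicontinuous. By (ii),
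$$f(x_*)\le\liminf_{t\to\infty}f(x_t)\le\mu+\epsilon,$$
which proves (iii).

Let $\Delta>0$. For all large $t$ we have $f(x_t)\ge f(x_*)-\Delta/4$ and $\alpha_t\Lambda^2\le\Delta/2$. For these $t$ and every $z\in F$ with $f(z)\le f(x_*)-\Delta$, inequalities (2.1) and (2.2) give
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\tfrac32\Delta\alpha_t+\tfrac12\Delta\alpha_t .$$
This proves (iv). □

**Remark 6.1.** The proofs of (i) and (ii) use the feasibility step only through (5.1). They therefore apply to other feasibility algorithms with this property, such as string-averaging projection methods and subgradient projection methods for consistent problems. Every weak cluster point then has objective value at most $\mu+\epsilon$.

## 7 The Second Main Result

From now on the sets $\Omega_t$ are finite and fixed. A *problem* consists of $X$, $f$, $x_0$ and $\{T_i\}$. For $G\in[0,1]$, let $\mathcal P_2(G)$ be the class of problems with the following properties:

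- $X$ is a Euclidean space of any finite dimension, and $\|x_0\|\le8$;
- $f$ is convex and $2$-Lipschitz on $X$;
- the maps $T_i$ are metric projections, and only finitely many of them are distinct;
- $f$ attains its minimum over $F$ in $B(0,8)$, and $0\le\inf(f;F)\le G$.

Let $\mathcal P_1(G)$ be the subclass in which (4.5) holds with $M=8$. Its members satisfy the assumptions on $f$ and $\{T_i\}$ in [21, Theorem 4.1].

A *rule* on a class assigns to each of its problems a run of (1.1), with arbitrary $\alpha_t\ge0$ and $u_t\in\partial f(x_t)$, and with $j(t)$ as in (3.1). A rule is *causal* if its choices in iterations $0,\dots,t$ are determined by $X$, $f$, $x_0$ and the maps $T_i$ with $i\in\Omega_t$. It may know these objects completely, and its computations are not restricted. A rule is *$\epsilon$-accurate* if
$$\limsup_{t\to\infty}f(x_t)\le\inf(f;F)+\epsilon$$
for every problem in the class.

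**Theorem 7.1.** *Let $\epsilon\in(0,1/8]$, $G\in[0,1]$, $q\in\{1,2\}$ and $\kappa=1+G/\epsilon$.*

*(i) There is a causal $\epsilon$-accurate rule on $\mathcal P_q(G)$ such that, for every problem in this class,*
$$\mathrm{Card}\{t:\alpha_t>0\}\le10^{6}\kappa^q\epsilon^{-2},\qquad\sum_t\alpha_t\le10^{6}\kappa^q\epsilon^{-1}.$$

*(ii) For every causal $\epsilon$-accurate rule on $\mathcal P_q(G)$ there is a problem in this class for which*
$$\mathrm{Card}\{t:\alpha_t>0\}\ge10^{-6}\kappa^q\epsilon^{-2},\qquad\sum_t\alpha_t\ge10^{-6}\kappa^q\epsilon^{-1}.$$

For $G=1$, the optimal number of perturbations is thus of order $\epsilon^{-3}$ with (4.5), and of order $\epsilon^{-4}$ without it. For $G=0$ the optimal value is known, and we recover the classical order $\epsilon^{-2}$.

The exponent $4$ is a property of the iteration (1.1). If one changes the iteration by projecting every iterate onto $B(0,M)$, then Lemma 5.1(c) again gives a cubic bound.

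The next proposition explains why Theorem 4.1 needs adaptive steps and a positive $\epsilon$.

**Proposition 7.2.** *Let $X=\mathbb R^2$, with points $x=(s,a)$. Let $f(x)=\max\{s,\|x\|-3\}$ and $x_0=0$. Consider all families of projections onto closed convex subsets of $D=[0,1]\times[-1,1]$ with a common point.*

*(i) For every summable sequence $\{\alpha_t\}\subset[0,\infty)$ there is such a family for which the limit of (1.1) satisfies $f(x_*)\ge\inf(f;F)+1/4$.*

*(ii) No causal rule converges to a minimizer of $f$ over $F$ for all such families.*

## 8 Proof of Theorem 7.1

For (i), use the algorithm of Section 4 with $L=2$, $M=8$, $\ell_0=0$ and $\beta_t=0$. Choose the subgradient of least norm and the least admissible index $j(t)$. This rule is causal. We have $\mu=\inf(f;F)$, $\Lambda=2$ and $K\le2\kappa$. Theorem 4.1 applies with (H1) if $q=1$, and with (H2) if $q=2$. In both cases $Q^2\le10368\,\kappa^q$, and (i) follows.

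To prove (ii), fix a causal $\epsilon$-accurate rule. We first describe two tools.

**Presenting nested sets.** Fix $X$, $f$ and $x_0$. We choose nonempty closed convex sets $C_1\supset C_2\supset\cdots$ one at a time. Put $\theta_0=0$ and $\Omega_{-1}=\emptyset$. Suppose that a time $\theta_{k-1}$ with $\Omega_{\theta_{k-1}}\ne\Omega_{\theta_{k-1}-1}$ has been chosen. To *present* $C_k$ means to set
$$T_i=P_{C_k}\quad\text{for all }i\notin\Omega_{\theta_{k-1}-1},$$
keeping the other maps. The resulting problem has $F=C_k$, and we shall check each time that it belongs to the class. By (P4),
$$x_{t+1}=P_{C_k}(x_t-\alpha_tu_t),\qquad t\ge\theta_{k-1}.$$
The finite sets $\Omega_t$ grow infinitely often. By accuracy, we can therefore choose $\theta_k>\theta_{k-1}$ with $\Omega_{\theta_k}\ne\Omega_{\theta_k-1}$ and
$$x_{\theta_k}\in C_k,\qquad f(x_{\theta_k})\le\inf(f;C_k)+2\epsilon.\tag{8.1}$$
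Call $x_{\theta_k}$ the *response* to $C_k$. Later presentations do not change the maps indexed by $\Omega_{\theta_k-1}$. By causality, they do not change the iterations $t<\theta_k$. In particular, the next set may depend on the response. The last presentation defines the required problem.

**Lemma 8.1.** *Let $\xi_t\in\mathbb R^n$ for $t'\le t\le t''$. For $t'\le t<t''$, suppose that $\alpha_t\ge0$ and $v_t\in\mathbb R^n$ satisfy*
$$\sum_i|v_{t,i}|\le1,\qquad|\xi_{t+1,i}|\le|\xi_{t,i}-\alpha_tv_{t,i}|\quad(1\le i\le n).$$
*Suppose also that, for every integer $m\ge0$, if $\xi_{t,i}=0$ for all $i>m$, then $v_{t,i}=0$ for all $i>m+1$. If $\xi_{t'}=0$ and all coordinates of $\xi_{t''}$ are at least $\epsilon$, then at least $n$ of these $\alpha_t$ are positive, and their sum is at least $n\epsilon$.*

*Proof.* The largest index of a nonzero coordinate, taken to be $0$ for the zero vector, grows by at most one in each step. It does not grow when $\alpha_t=0$. The sum $\sum_i|\xi_{t,i}|$ grows by at most $\alpha_t$. □

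**The case $q=1$.** Put
$$p=\lfloor G/(4\epsilon)\rfloor+1,\qquad n=\lfloor(8\epsilon)^{-2}\rfloor,\qquad\tau=\epsilon/n.$$
Let $X$ have coordinates $s$, $a_k$ and $\xi_{k,i}$, where $1\le k\le p$ and $1\le i\le n$. We call $(a_k,\xi_{k,1},\dots,\xi_{k,n})$ the $k$th block. Put $x_0=0$ and
$$g(x)=\max\Big\{0,\ \max_{k,i}\,(8\epsilon a_k-\xi_{k,i}-i\tau)\Big\},\qquad f(x)=\max\{s+g(x),\ \|x\|-3\}.$$
The function $f$ is convex and $2$-Lipschitz. For $k=1,\dots,p$, present
$$C_k=\{x\in B(0,2):\ s\ge0,\ \ s\ge4\epsilon(j-a_j)\text{ for }j=1,\dots,k\}.$$

Consider the point with $s=4\epsilon(k-1)$, $a_k=1$, $\xi_{k,i}=8\epsilon$ for all $i$, and all other coordinates zero. Its squared norm is at most $3$, it belongs to $C_k$, and $g$ vanishes there. Hence
$$0\le\inf(f;C_k)\le4\epsilon(k-1)\le G.\tag{8.2}$$
The set $C_k$ is compact, and $f(x)\le5$ implies $\|x\|\le8$. So each presented problem belongs to $\mathcal P_1(G)$.

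All iterates satisfy $\|x\|\le2$ and $s\ge0$. Thus $f=s+g$ near each of them, and (P1) applies.

The $k$th block is zero until $C_k$ is presented. Indeed, when it is zero, the affine functions in $g$ belonging to it have values $-i\tau<0$ and are inactive. So the $k$th block of $u_t$ is zero. By (P3), projection onto $C_j$ with $j<k$ keeps that block zero.

At the response $x$ to $C_k$, relations (8.1) and (8.2) give, for every $i$,
$$
\begin{aligned}
4\epsilon k-2\epsilon\ge s+g(x)&\ge4\epsilon(k-a_k)+\tfrac12(8\epsilon a_k-\xi_{k,i}-i\tau)\\
&=4\epsilon k-\tfrac12(\xi_{k,i}+i\tau).
\end{aligned}
$$
Here we used $\max\{0,c\}\ge c/2$. It follows that $\xi_{k,i}\ge3\epsilon$ for every $i$.

Apply Lemma 8.1 to $(\xi_{k,i})_{i=1}^n$ between the times $\theta_{k-1}$ and $\theta_k$, taking for $v_t$ the corresponding part of $u_t$. Its two inequalities follow from (P1) and (P3). If $\xi_{k,i}=0$ for all $i>m$, then each affine function with index $(k,i)$, $i>m+1$, has a smaller value than the one with index $(k,m+1)$. It is therefore inactive, which verifies the remaining hypothesis.

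Summing over $k$, we find at least $pn$ positive steps, with sum at least $pn\epsilon$. Since $p\ge\kappa/5$ and $n\ge1/(128\epsilon^2)$, this proves (ii) for $q=1$.

**The case $q=2$.** We first force the iterate to a distance of order $\kappa$ from the origin, although every presented problem has a minimizer near the origin. We then present a problem whose difficulty is quadratic in this distance.

Put
$$p=\lfloor G/(4\epsilon)\rfloor,\qquad R_0=8+p/9,\qquad n=\lfloor(R_0/(15\epsilon))^2\rfloor,\qquad\tau=\epsilon/n.$$
Let $X=\mathbb R\times\mathbb R^{p+1}\times\mathbb R\times\mathbb R^n$, with points $x=(s,w,b,\xi)$. Let $e_0,\dots,e_p$ be the standard basis of $\mathbb R^{p+1}$. Put $x_0=(0,8e_0,0,0)$ and
$$g(x)=\max\Big\{0,\ \max_i\,(|\xi_i-b|-i\tau)\Big\},\qquad f(x)=s+g(x).$$
Again $f$ is convex and $2$-Lipschitz. Near any point with $b=0$ and $\xi=0$, it equals $s$.

The construction has phases $k=1,\dots,p$, each consisting of finitely many rounds. A round of phase $k$ chooses a vector $\nu\in\mathbb R^{p+1}$, adds the inequalities
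$$s\ge4\epsilon(k-1),\qquad s\ge4\epsilon(k-\langle\nu,w\rangle)\tag{8.3}$$
to all previous ones, and presents the resulting polyhedron. We arrange that after phase $k$ the current iterate has the following property.

(I$_k$) We have $b=0$, $\xi=0$ and $\|w\|\ge8+k/9$. The vector $w$ and all vectors $\nu$ chosen so far lie in $\mathrm{span}\{e_0,\dots,e_k\}$, and $\langle\nu,w\rangle\ge0$ for all these $\nu$.

The point $x_0$ satisfies (I$_0$). Assume (I$_{k-1}$). For the current $w$, put $R=\|w\|$ and $v=w/R$. Then $v$ is orthogonal to $e_k$.

At the start of each round of phase $k$, the iterate will have $b=0$, $\xi=0$, and a $w$-component $\bar w$ such that
$$\bar w=\lambda v+\eta e_k,\qquad0\le\eta\le\lambda,\qquad\|\bar w\|\ge R,\qquad\langle\nu,\bar w\rangle\ge0\tag{8.4}$$
for all $\nu$ already chosen in this phase. This is true for the first round. Choose
$$\bar\nu=e_k-(\eta/\lambda)v,$$
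so that $\langle\bar\nu,\bar w\rangle=0$. Let $\mathcal N$ be the set of vectors chosen in phase $k$, including $\bar\nu$. Each has the form $e_k-cv$ with $c\in[0,1]$.

Let $C$ be the polyhedron now presented. The point $(4\epsilon(k-1),e_k,0,0)$ belongs to $C$ and minimizes $f$ there. So the problem belongs to $\mathcal P_2(G)$.

Put $\hat w=\bar w+e_k$. We claim that all iterates of this round satisfy
$$b=0,\qquad\xi=0,\qquad w-\bar w\in\mathrm{cone}(\mathcal N),\qquad\|w-\hat w\|\le1,\tag{8.5}$$
where $\mathrm{cone}(\mathcal N)$ is the set of nonnegative combinations of $\mathcal N$. This holds at the start of the round.

Suppose that $x_t=(s,w,0,0)$ satisfies (8.5). Then $y_t=(s-\alpha_t,w,0,0)$. Let $C'\supset C$ be defined by the inequalities of phase $k$ alone. By (P2),
$$P_{C'}(y_t)=(s',w',0,0),\qquad w'-w=\sum_{\nu\in\mathcal N}c_\nu\nu,\qquad c_\nu\ge0,$$
and $c_\nu>0$ only if $s'=4\epsilon(k-\langle\nu,w'\rangle)$. Since $s'\ge4\epsilon(k-1)$, for such $\nu$ we have
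$$\langle\nu,w'\rangle\le1\le\langle\nu,\hat w\rangle.$$
Thus $\langle w'-w,\hat w-w'\rangle\ge0$, and so $\|w'-\hat w\|\le\|w-\hat w\|\le1$.

Write $w'=\lambda'v+\eta'e_k$. By (8.4), $\lambda\ge8/\sqrt2$, and hence $\lambda'\ge\lambda-1>0$. Every vector $\nu$ from an earlier phase therefore satisfies
$$\langle\nu,w'\rangle=\lambda'\langle\nu,v\rangle\ge0.\tag{8.6}$$
Together with $s'\ge4\epsilon(k-1)$, this shows that $P_{C'}(y_t)$ satisfies all earlier inequalities. By (P4) it equals $P_C(y_t)=x_{t+1}$. This proves (8.5).

Now let $w$ be the $w$-component of the response, and put $d=w-\bar w$. By (8.1) and (8.3),
$$\langle\nu,w\rangle\ge1/2,\qquad\nu\in\mathcal N.\tag{8.7}$$
In particular $\langle\bar\nu,d\rangle\ge1/2$, so $\|d\|\ge1/(2\sqrt2)$. Since $d\in\mathrm{cone}(\mathcal N)$,
$$\langle d,\bar w\rangle\ge0,\qquad\langle d,v\rangle\le0,\qquad\langle d,e_k\rangle\ge\|d\|/\sqrt2\ge1/4.\tag{8.8}$$
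Consequently,
$$\|w\|^2\ge\|\bar w\|^2+\|d\|^2\ge\|\bar w\|^2+\frac{\|d\|}{2\sqrt2}.\tag{8.9}$$

If $\langle w,e_k\rangle\le\langle w,v\rangle$, then $w$ satisfies (8.4), and we start another round. Otherwise we end the phase. By (8.8), this happens after finitely many rounds.

The distance from $Rv$ to the set $\{w:\langle w,e_k\rangle\ge\langle w,v\rangle\}$ is $R/\sqrt2$. So the lengths $\|d\|$ in this phase sum to at least $R/\sqrt2$. By (8.9), at the end of the phase
$$\|w\|^2\ge R^2+R/4\ge(R+1/9)^2.$$
With (8.5)–(8.7), this proves (I$_k$).

After phase $p$, redefine $v=w/\|w\|$ using the current $w$, and put $\delta=n^{-1/2}$. Add the inequalities
$$s\ge4\epsilon p,\qquad b\ge\delta\langle v,w\rangle$$
and present the resulting polyhedron. The point $(4\epsilon p,0,0,0)$ is a minimizer, so this last problem also belongs to $\mathcal P_2(G)$.

Consider the linear functional
$$\Phi(x)=\langle v,w\rangle+\delta\Big(b+\sum_{i=1}^n\xi_i\Big).$$
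By (P1), it vanishes on all subgradients of $f$. The inward normals of the constraints are $(1,0,0,0)$, $(1,4\epsilon\nu,0,0)$ and $(0,-\delta v,1,0)$. By (I$_p$), $\Phi$ is nonnegative on each of them. Hence (P2) shows that $\Phi(x_t)$ does not decrease during the last presentation. Its initial value is at least $R_0$, so $\Phi\ge R_0$ at the response.

At the response, (8.1) gives $g\le2\epsilon$. Hence $|\xi_i-b|\le3\epsilon$ for all $i$. If $b<4\epsilon$, then $\xi_i<7\epsilon$ for all $i$, and
$$\Phi<\frac{4\epsilon}\delta+\delta(4\epsilon+7\epsilon n)\le15\epsilon\sqrt n\le R_0,$$
a contradiction. Thus $b\ge4\epsilon$, and $\xi_i\ge\epsilon$ for all $i$.

The last presentation starts with $\xi=0$, and its projections do not change $\xi$. If $\xi_i=0$ for all $i>m$, the terms of $g$ with $i>m+1$ are smaller than the term with index $m+1$, and so are inactive. By (P1), Lemma 8.1 applies. There are at least $n$ positive steps, with sum at least $n\epsilon$. Since $R_0\ge\kappa/36$,
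$$n\ge\frac{R_0^2}{450\,\epsilon^2}\ge10^{-6}\kappa^2\epsilon^{-2}.$$
This proves (ii) for $q=2$. □

## 9 Proof of Proposition 7.2

Near $D$ we have $f(s,a)=s$, so all subgradients used equal $(1,0)$.

(i) Choose $\theta\ge1$ with $\Omega_\theta\ne\Omega_{\theta-1}$ and $\sum_{t\ge\theta}\alpha_t\le1/4$. Let $C$ be the segment joining $(1,0)$ and $(0,1)$. Put $T_i=P_D$ for $i\in\Omega_{\theta-1}$, and $T_i=P_C$ otherwise. Then $F=C$, $\inf(f;F)=0$ and $x_\theta=0$. From time $\theta$ on, the feasibility step is $P_C$. Since $P_C$ is nonexpansive and $P_C(0)=(1/2,1/2)$, all later iterates lie within $1/4$ of $(1/2,1/2)$. Hence $f(x_*)\ge1/4$.

(ii) For $k\ge1$ put
$$C_k=\{(s,a)\in D:\ s\ge1-3^{-k}(2+(-1)^ka)\}.$$
For $|a|\le1$, the right side of the defining inequality lies in $[1-3^{1-k},\,1-3^{-k}]$. So the sets are nested, and their intersection is $\{1\}\times[-1,1]$. The unique minimizer of $f$ on $C_k$ has $a=(-1)^k$.

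Suppose that a causal rule always converges to a minimizer. Present $C_1,C_2,\dots$ as in Section 8, choosing $\theta_k$ so large that the second coordinate $a$ of $x_{\theta_k}$ satisfies $(-1)^ka\ge1/2$. Each map $T_i$ is changed only finitely often, so this process defines an admissible countable family. By causality, the run on this family passes through all the points $x_{\theta_k}$. It does not converge, which is a contradiction. □
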